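# A Dimension-Free Convergence Radius for Non-Convex IRLS on Simultaneously Structured Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iteratively reweighted least squares (IRLS) for recovering an $n_1\times n_2$ matrix $X_\star$ of rank $r$ with at most $s$ non-zero rows from linear observations. Kümmerle and Maly stated a local quadratic convergence theorem for this problem whose radius shrinks polynomially with the ambient dimension. We remove this dependence. With a new smoothing rule and a second threshold in the row weights, IRLS converges quadratically from every initial guess within Frobenius distance $c\,\sigma_r(X_\star)$, given $O(r(s+n_2)+s\log(\mathrm e n_1/s))$ Gaussian observations. Here $c$ is an absolute constant. The method remains a majorize-minimize algorithm and is robust to noise. For a variant with thresholding steps, the convergence rate is dimension-free as well. We also show that the earlier theorem fails, as stated, for the original smoothing rule.

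## 1 Introduction

Many inverse problems, among them sparse blind deconvolution and hyperspectral imaging, ask for a matrix $X_\star\in\mathbb R^{n_1\times n_2}$ that has both low rank and few non-zero rows, given observations
$$y=\mathcal A(X_\star)+\xi\in\mathbb R^m .\tag{1.1}$$
Here $\mathcal A$ is linear and $\xi$ is noise. A rank-$r$ matrix with $s$ non-zero rows has about $r(s+n_2)$ degrees of freedom. Combinations of the nuclear norm and the row-sum norm need many more observations than this in general [14], which motivates non-convex methods.

Kümmerle and Maly [7] proposed an IRLS method for a sum of two smoothed logarithmic surrogates. Let $\sigma_\star$ be the smallest non-zero singular value of $X_\star$ and $\rho_\star$ its smallest non-zero row norm. Their main result [7, Theorem 2.5] asserts quadratic convergence for exact data once an iterate satisfies
$$\|X^{(k)}-X_\star\|\le\frac{\min\{\sigma_\star/r,\ \rho_\star/s\}}{48\sqrt n\,c_{\mathcal A}^3},\qquad c_{\mathcal A}^2=1+\frac{\|\mathcal A\|^2}{1-\delta_{\mathcal A}},\tag{1.2}$$
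where $n=\min\{n_1,n_2\}$ and $\delta_{\mathcal A}$ is a restricted isometry constant. For Gaussian operators, $c_{\mathcal A}^2$ is of order $n_1n_2/m$, so this ball is very small. Moreover, the row support of $X_\star$ can be read off from any of its points. Enlarging the radius was left open in [7].

### 1.1 Contribution

(i) In Theorem 2.3, we prove convergence from a neighborhood that does not depend on the ambient dimension. For Gaussian operators and the weights of [7], its radius is of order $\min\{\sigma_\star,\rho_\star\}$. With a second threshold in the row weights, it is of order $\sigma_\star$, and the initial guess need not reveal the support. Convergence is quadratic for exact data. For noisy data, the error decays to the noise level.

(ii) In Theorem 2.5, we evaluate the weights at a thresholded iterate. From a spectral-norm ball of radius $\sigma_\star/3$, the Frobenius errors $d_k$ then obey $d_{k+1}\le\frac12\min\{d_k,\ d_k^2/\min\{\sigma_\star,\rho_\star\}\}$.

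(iii) In Proposition 2.6, we show that the smoothing rule of [7] has to be changed. With that rule, the contraction asserted in [7, Theorem 2.5] can fail arbitrarily close to $X_\star$.

### 1.2 Related Work

**Sparse and Low-Rank Recovery.** Sparse power factorization [10] converges linearly from a dimension-free neighborhood, but its sample bound grows with the squared condition number of $X_\star$. Iterative hard thresholding converges linearly within the radius $\rho_\star/(2\|\mathrm{Id}-\mathcal A^*\mathcal A\|)$ [4, Corollary 2.5]. For a single structure, quadratic rates are known for Newton-type methods; see [17] for sparsity and [11, 16] for low rank. We are not aware of an earlier guarantee for the joint problem that combines a quadratic rate with a dimension-free radius. In Section 2.3, we select rows after multiplying by an estimate of the right singular space. This idea comes from sparse reduced-rank regression [12].

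**Iteratively Reweighted Least Squares.** Local superlinear rates for non-convex IRLS go back to [3], and our low-rank weights are those of [7, 8]. For convex objectives, global linear rates were proved in [9] and, for the nuclear norm, in [6]. The latter work also gives a dimension-free linear rate within a radius of order $\sigma_\star/\sqrt n$. From [9] we borrow two ideas: tying the smoothing to a best approximation error, and testing the quadratic model along a short step towards the ground truth. Geometrically decaying smoothing appears in [13], and penalties with a linear and then a concave part are common in statistics [15]. Our main new tool is a potential that offsets the cost of lowering the smoothing against the progress of the least squares step.

### 1.3 Notation

We write $X_i$ for the $i$-th row of $X$, $\sigma_i(X)$ for its $i$-th singular value, and $\rho_i(X)$ for its $i$-th largest row norm. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The set $\mathcal M_{r,s}$ consists of the matrices of rank at most $r$ with at most $s$ non-zero rows. The maps $\mathsf T_r$, $\mathsf H_s$ and $\mathbb P_S$ keep the $r$ leading singular triplets, the $s$ largest rows, and the rows in $S$, respectively.

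We say that $\mathcal A$ has the $(r,s)$-RIP with constant $\delta_{\mathcal A}<1$ if $\big|\|\mathcal A(Z)\|^2-\|Z\|_F^2\big|\le\delta_{\mathcal A}\|Z\|_F^2$ on $\mathcal M_{r,s}$.

## 2 IRLS with Coupled Smoothing

Throughout, $X_\star\in\mathcal M_{r,s}$ has rank exactly $r$ and row support $S_\star$, and $\mathcal A$ is surjective. Let $\mathcal P=\mathcal A^\dagger\mathcal A$ be the orthogonal projection onto $(\ker\mathcal A)^\perp$, and let $\nu=\|\mathcal A^\dagger\xi\|_F$. We call $X$ *feasible* if $\mathcal A(X)=y$, in which case $\|\mathcal P(X-X_\star)\|_F=\nu$. We abbreviate $d_k=\|X^{(k)}-X_\star\|_F$.

### 2.1 How to Couple the Smoothing Parameters

We derive all thresholds from one parameter $\tau$.

**Definition 2.1.** Fix $\theta\in(0,1]$. For $\tau>0$, let
$$\varepsilon=\frac\tau{\sqrt r},\qquad\delta=\frac{\theta\tau}{\sqrt s},\qquad\eta=\frac\tau{\theta\sqrt s},\qquad w_\tau(x)=\min\Big\{1,\frac\delta x\Big\}\min\Big\{1,\frac\eta x\Big\}.$$
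For $X$ with singular value decomposition $\sum_i\sigma_iu_iv_i^*$, put
$$L_1=I-\sum_{\sigma_i>\varepsilon}\Big(1-\frac\varepsilon{\sigma_i}\Big)u_iu_i^*,\qquad L_2=I-\sum_{\sigma_i>\varepsilon}\Big(1-\frac\varepsilon{\sigma_i}\Big)v_iv_i^*.$$
The *weight operator* is
$$W_{X,\tau}(Z)=L_1ZL_2+\operatorname{diag}\big(w_\tau(\|X_i\|)\big)\,Z .$$

For $\theta=1$, this is the weight operator of [7]. The associated objective is
$$F_\tau(X)=\sum_if_\tau(\sigma_i(X))+\sum_i\psi_\tau(\rho_i(X)),$$
where $f_\tau(0)=\psi_\tau(0)=0$ and
$$f_\tau'(x)=\min\{x,\varepsilon^2/x\},\qquad\psi_\tau'(x)=xw_\tau(x)=\min\{x,\delta,\delta\eta/x\}.$$
Thus, choosing $\theta<1$ inserts a linear piece between the quadratic and logarithmic pieces of the row penalty. We measure the lack of structure of $X$ by
$$t(X)=\Big(\sum_{i>r}\sigma_i(X)^2+\sum_{i>s}\rho_i(X)^2\Big)^{1/2}.$$

> **Algorithm 1 (IRLS with coupled smoothing).**
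> Input: $\mathcal A,y,r,s$, an initial guess $X^{(0)}$, and parameters $\theta\in(0,1]$, $q\in(0,1)$, $\underline\tau\ge0$.
>
> Set $Z^{(0)}=\mathsf H_s(\mathsf T_r(X^{(0)}))$, $X^{(1)}=Z^{(0)}+\mathcal A^\dagger(y-\mathcal A(Z^{(0)}))$ and $\tau_0=\infty$. For $k=1,2,\dots$, compute
> $$\tau_k=\max\big\{\underline\tau,\ \min\{q\tau_{k-1},\,2t(X^{(k)})\}\big\},\tag{2.1}$$
> $$X^{(k+1)}=\operatorname*{arg\,min}_{\mathcal A(X)=y}\ \langle X,W_{X^{(k)},\tau_k}(X)\rangle.\tag{2.2}$$
> If $\tau_k=0$, stop and set all later iterates equal to $X^{(k)}$.

For $X^{(0)}=0$ and $\theta=1$, only the rule (2.1) distinguishes Algorithm 1 from the method of [7]. By Lemma A.1, step (2.2) minimizes a quadratic majorant of $F_{\tau_k}$. Since $F_\tau$ is non-decreasing in $\tau$, the values $F_{\tau_k}(X^{(k)})$ are non-increasing for every $\mathcal A$.

### 2.2 Quadratic Convergence from a Dimension-Free Neighborhood

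Algorithm 1 depends on the data only through the feasible set, so we state our assumptions in terms of $\mathcal P$.

**Definition 2.2.** For an integer $\bar s\ge3s$, let $\alpha$ and $\beta$ be the minimum and maximum of $\|\mathcal PZ\|_F$ over all $Z\in\mathcal M_{5r,\bar s}$ with $\|Z\|_F=1$. Put $K=\beta/\alpha$.

Clearly $\alpha\le\beta\le1$. Suppose that $\mathcal A$ has the $(5r,\bar s)$-RIP. From $\sigma_{\min}(\mathcal A)\|\mathcal PZ\|_F\le\|\mathcal A(Z)\|\le\|\mathcal A\|\|\mathcal PZ\|_F$ we get
$$\alpha\ge\frac{\sqrt{1-\delta_{\mathcal A}}}{\|\mathcal A\|}\ge\frac1{c_{\mathcal A}},\qquad\beta\le\frac{\sqrt{1+\delta_{\mathcal A}}}{\sigma_{\min}(\mathcal A)}.\tag{2.3}$$
Hence $K$ is bounded for well-conditioned $\mathcal A$, however large $c_{\mathcal A}$ is.

**Theorem 2.3 (Dimension-Free Radius).** *There are absolute constants $c,C>0$ with the following property. Let $\alpha>0$, and consider either of the following settings.*

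*(a) $\theta=1$, $\bar s=3s$ and $|S_\star|=s$. Put $R=\min\{\sigma_\star/K,\rho_\star\}$.*

*(b) $\bar s>3s$ and $\beta\sqrt{2s/(\bar s-3s)}\le\theta\le c\alpha$. Put $R=\sigma_\star/K$.*

*Let $\exp(-c\alpha^2)\le q<1$ and $\nu/c\le\underline\tau\le c\alpha R$. If*
$$\hat d:=\min\big\{\|X^{(0)}-X_\star\|_F,\ \sqrt{2r}\,\|X^{(0)}-X_\star\|\big\}\le\frac{cR}K,\tag{2.4}$$
*then the iterates of Algorithm 1 satisfy*
$$d_k\le180Kq^{k-1}\hat d+15\underline\tau/\alpha\qquad\text{for all }k\ge1.\tag{2.5}$$
*If moreover $\xi=0$ and $\underline\tau=0$, then $X^{(k)}\to X_\star$ and*
$$d_{k+1}\le\mu\,d_k^2\quad\text{for all }k\ge1,\qquad\mu=\frac C{\alpha^2\min\{\sigma_\star,\rho_\star\}}.\tag{2.6}$$

The proof is given in Appendix A.1. Setting (a) admits any RIP constant below one. Since $K\le c_{\mathcal A}$, the ball (2.4) contains the ball (1.2) up to an absolute factor, when both use the RIP of order $(5r,3s)$. Setting (b) needs only an upper bound $s$ on the row sparsity. For Gaussian operators, the result takes the following form.

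**Corollary 2.4.** *There are absolute constants $c',C'>0$ with the following property. Let $\mathcal A$ have independent $\mathcal N(0,1/m)$ entries, where*
$$C'\big(r(s+n_2)+s\log(\mathrm e n_1/s)\big)\le m\le n_1n_2/4 .$$
*Put $\omega=\sqrt{m/(n_1n_2)}$. Given a noise bound $\bar\xi$, run Algorithm 1 with $\theta=c\omega/2$, $q=\exp(-c\omega^2/4)$ and $\underline\tau=4\omega\bar\xi/c$. With probability at least $1-C'\exp(-c'm)$, we have*
$$d_k\le C'(q^kd_0+\bar\xi)\qquad\text{for all }k\ge1,$$
*simultaneously for all $X_\star$, $X^{(0)}$ and $\xi$ with $d_0\le c'\sigma_\star$ and $\|\xi\|\le\bar\xi\le c'\sigma_\star$. For $\bar\xi=0$, the quadratic bound (2.6) holds as well.*

For $r=1$, the ball of radius $\sigma_\star$ contains $X^{(0)}=0$. Enlarging this radius by more than a constant factor would therefore amount to a global recovery guarantee.

### 2.3 A Dimension-Free Rate

The quantities $q$ and $\mu$ still depend on the dimension through $\alpha$. This dependence disappears if we give up the monotonicity of the objective.

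Let $\xi=0$, and fix $V_0\in\mathbb R^{n_2\times r}$ with orthonormal columns. For $Z\in\mathcal M_{r,s}$, put $Y=Z+\mathcal A^*(y-\mathcal A(Z))$, let $S$ index the $s$ largest rows of $YV_0$, and define $\Gamma(Z)=\mathsf T_r(\mathbb P_SY)$.

> **Algorithm 2 (IRLS with thresholded weights).**
> Input: $\mathcal A,y,r,s,V_0,X^{(0)}$ and $J\in\mathbb N$. Let $\theta=1$. For $k=0,1,\dots$, compute
> $$Z^{(k)}=\Gamma^J\big(\mathsf H_s(\mathsf T_r(X^{(k)}))\big),\qquad g_k=\|\mathcal A^\dagger(y-\mathcal A(Z^{(k)}))\|_F,\qquad\tau_k=\frac{g_k^2}{\max\{g_k,\|Z^{(k)}\|_F\}},$$
> and solve (2.2) with the weight operator $W_{Z^{(k)},\tau_k}$. If $g_k=0$, set $X^{(k+1)}=Z^{(k)}$ instead.

**Theorem 2.5 (Dimension-Free Rate).** *Let $\xi=0$ and $|S_\star|=s$. Let $V_\star\in\mathbb R^{n_2\times r}$ contain the right singular vectors of $X_\star$, and suppose that $\gamma:=\sigma_r(V_\star^*V_0)>0$. Assume that $\mathcal A$ has the $(5r,3s)$-RIP with $\delta_{\mathcal A}\le\gamma/5$. If $J\ge\log_2(CK)$, with $\bar s=3s$ and a suitable absolute constant $C$, then Algorithm 2 satisfies*
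$$d_{k+1}\le\frac12\min\Big\{d_k,\ \frac{d_k^2}{\min\{\sigma_\star,\rho_\star\}}\Big\}\qquad\text{for all }k\ge0 .$$
*In particular, $\delta_{\mathcal A}\le1/7$ suffices if $\|X^{(0)}-X_\star\|\le\sigma_\star/3$ and $V_0$ contains the $r$ leading right singular vectors of $X^{(0)}$.*

The linear contraction here comes from $\Gamma$, and the quadratic one from the least squares step. The proof is given in Appendix A.2.

### 2.4 Why the Smoothing Rule Has to Change

The method of [7] starts from the feasible point $X^{(1)}$ of least Frobenius norm. It uses the weights of Definition 2.1 with $\eta=\delta$ and two independent parameters
$$\varepsilon_k=\min\{\varepsilon_{k-1},\sigma_{r+1}(X^{(k)})\},\qquad\delta_k=\min\{\delta_{k-1},\rho_{s+1}(X^{(k)})\},\tag{2.7}$$
where $\varepsilon_0=\delta_0=\infty$. Besides the RIP and (1.2), [7, Theorem 2.5] assumes that $\sigma_r(X^{(k)})>\varepsilon_k$, that $\rho_s(X^{(k)})>\delta_k$, and that *one* of the minima in (2.7) is attained by its second argument. It concludes that $\|X^{(k+1)}-X_\star\|\le0.9\|X^{(k)}-X_\star\|$.

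**Proposition 2.6.** *Let $(n_1,n_2,r,s)=(33,7,1,8)$ and $\xi=0$. There are $X_\star$ with $|S_\star|=s$ and constants $\bar\delta<1$, $c_0>0$ with the following property. For every $\zeta>0$, there is an operator $\mathcal A$ of norm one that has the $(5r,3s)$-RIP with constant $\bar\delta$ and for which the method of [7] yields*
$$\|X^{(2)}-X_\star\|\le\zeta,\qquad\delta_2=\rho_{s+1}(X^{(2)}),\qquad\|X^{(3)}-X_\star\|\ge c_0 .$$

For small $\zeta$, all the hypotheses above hold at $k=2$, but the conclusion fails. In the example, constructed in Appendix A.3, $\varepsilon_1$ is accidentally tiny, which later switches off the low-rank weights. The coupled rule (2.1) prevents this.

## 3 Discussion of Computational Complexity

The least squares problem (2.2) has the same structure as in [7]. Under the assumptions of Theorem 2.3, at most $2r$ singular values of any iterate exceed $\varepsilon$, so the weights and $t(X^{(k)})$ require only $2r$ singular triplets.

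For exact data, consider the accuracy $\zeta\min\{\sigma_\star,\rho_\star\}$ with small $\zeta$. Algorithm 1 with $q=\exp(-c\alpha^2)$ reaches it after $O(\alpha^{-2}\log(\mu\sigma_\star)+\log\log(1/\zeta))$ iterations. Algorithm 2 needs $O(\log(2+d_0/\min\{\sigma_\star,\rho_\star\})+\log\log(1/\zeta))$ iterations. Each of these includes $J$ thresholding steps, and $J$ is an absolute constant in the Gaussian setting of Corollary 2.4.

## 4 Conclusion, Limitations and Future Work

**Conclusion.** With coupled smoothing, non-convex IRLS recovers row-sparse low-rank matrices from a near-minimal number of Gaussian observations whenever it starts within a constant multiple of $\sigma_r(X_\star)$ of the solution. The dimension, the condition number and the smallest row norm do not enter this radius.

**Limitations and Future Work.** Our guarantees require an initial guess and knowledge of the rank. They use the RIP at orders that exceed $(r,s)$ by constant factors. We have not optimized the constants, and we report no experiments. It remains open whether a monotone method such as Algorithm 1 can attain the rate of Theorem 2.5.

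## References

[1] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.

[2] E. J. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

[3] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.*, 2010.

[4] H. Eisenmann, F. Krahmer, M. Pfeffer, and A. Uschmajew. Riemannian thresholding methods for row-sparse and low-rank matrix recovery. *Numer. Algorithms*, 2023.

[5] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[6] C. Kümmerle, T. Masak, and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

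[7] C. Kümmerle and J. Maly. Recovering simultaneously structured data via non-convex iteratively reweighted least squares. arXiv:2306.04961, 2023.

[8] C. Kümmerle and C. Mayrink Verdun. A scalable second order method for ill-conditioned matrix completion from few samples. *ICML*, 2021.

[9] C. Kümmerle, C. Mayrink Verdun, and D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *NeurIPS*, 2021.

[10] K. Lee, Y. Wu, and Y. Bresler. Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. *IEEE Trans. Inf. Theory*, 2018.

[11] Y. Luo, W. Huang, X. Li, and A. R. Zhang. Recursive importance sketching for rank constrained least squares: algorithms and high-order convergence. *Oper. Res.*, 2024.

[12] Z. Ma, Z. Ma, and T. Sun. Adaptive estimation in two-way sparse reduced-rank regression. arXiv:1403.1922, 2014.

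[13] K. Mohan and M. Fazel. Iterative reweighted algorithms for matrix rank minimization. *J. Mach. Learn. Res.*, 2012.

[14] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory*, 2015.

[15] Z. Wang, H. Liu, and T. Zhang. Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Statist.*, 2014.

[16] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang. Rank-optimal sample complexity of Riemannian Gauss-Newton for low-rank matrix recovery. arXiv:2611.01542, 2026.

[17] S. Zhou, N. Xiu, and H.-D. Qi. Global and quadratic convergence of Newton hard-thresholding pursuit. arXiv:1901.02763, 2019.

[18] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

## Appendix A. Proofs

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that **do not depend on $c$**. We take $c$ small enough for the finitely many requirements below.

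For a given pair $(X,\tau)$, we write
$$W=W_{X,\tau},\qquad\|Z\|_W^2=\langle Z,W(Z)\rangle,\qquad\Xi=X-X_\star,\qquad d=\|\Xi\|_F,$$
$$\sigma_i=\sigma_i(X),\qquad x_i=\|X_i\|,\qquad a_i=\|(X_\star)_i\|,\qquad w_i=w_\tau(x_i).$$
We denote by $X^+$ the feasible minimizer of $\|\cdot\|_W$. Complete the singular vectors of $X$ to orthonormal bases. The map $W^{lr}(Z)=L_1ZL_2$ then has eigenvectors $u_iv_j^*$ with eigenvalues $\min\{1,\varepsilon/\sigma_i\}\min\{1,\varepsilon/\sigma_j\}$. In particular, $0\prec W\preceq2\,\mathrm{Id}$.

Since $\mathsf T_r$ and $\mathsf H_s$ give best approximations, every $Y\in\mathcal M_{r,s}$ satisfies
$$t(X)\le\sqrt2\|X-Y\|_F,\qquad\|\mathsf H_s(\mathsf T_r(X))-Y\|_F\le4\min\big\{\|X-Y\|_F,\sqrt{2r}\|X-Y\|\big\}.\tag{A.1}$$
We will use the quantities
$$G_\tau(X)=\sum_{i>r}f_\tau(\sigma_i)+\sum_{i>s}\psi_\tau(\rho_i(X)),\qquad N_\tau(X)=\sum_i\sigma_if_\tau'(\sigma_i)+\sum_ix_i\psi_\tau'(x_i).$$
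Note that $G_\tau(X)\le t(X)^2/2$ and $N_\tau(X)=\|X\|_W^2$. We call $(X,\tau)$ *admissible* if $G_\tau(X)\le\tau^2/2$.

We have $xf_\tau'(x)\le\min\{2f_\tau(x),\tau^2/r\}$ and $x\psi_\tau'(x)\le\min\{2\psi_\tau(x),\tau^2/s\}$. The values $\tau^2/r$ and $\tau^2/s$ are attained for $x\ge\varepsilon$ and $x\ge\eta$, respectively. An admissible pair therefore satisfies
$$\|X\|_W^2\le3\tau^2,\quad\sum_ix_i\psi_\tau'(x_i)\le2\tau^2,\quad\#\{i:\sigma_i>\varepsilon\}\le2r,\quad\#\{i:x_i>\eta\}\le2s.\tag{A.2}$$

### A.1 Proof of Theorem 2.3 and Corollary 2.4

We first collect five lemmas, which are proved in Appendix B. For $\theta=1$, the first is stated in [7, Theorem 2.6]. We include a direct proof.

**Lemma A.1.** *For all $X,Z$ and $\tau>0$, we have $F_\tau(Z)\le F_\tau(X)+\frac12\big(\|Z\|_W^2-\|X\|_W^2\big)$.*

The second lemma extends the bounds of Definition 2.2 to matrices that are only approximately structured.

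**Lemma A.2.** *Let $(X,\tau)$ be admissible, and let $\theta=1$ or $\theta\ge\beta\sqrt{2s/(\bar s-3s)}$. Put $|Z|^2=\sum_{i\notin S_\star}w_i\|Z_i\|^2$, and let $Z_\perp$ be the projection of $Z$ onto the span of the $u_iv_j^*$ with $\sigma_i,\sigma_j\le\varepsilon$. Then*
$$\|\mathcal PY\|_F\le\beta\|Y\|_F+2|Y|\qquad\text{if }\operatorname{rank}Y\le5r.\tag{A.3}$$
*Moreover, every $Z$ satisfies $\|Z_\perp\|_F^2+|Z|^2\le\|Z\|_W^2$ and, for $Y_0\in\{0,X_\star\}$,*
$$\alpha\|Z-Y_0\|_F\le8\big(\|Z_\perp\|_F^2+|Z|^2\big)^{1/2}+\|\mathcal P(Z-Y_0)\|_F.\tag{A.4}$$

The third lemma controls the curvature of the set of rank-$r$ matrices.

**Lemma A.3.** *Let $d\le\sigma_\star/2$, let $U,V$ contain the $r$ leading singular vectors of $X$, and put $Q=(I-UU^*)X_\star(I-VV^*)$. Then*
$$\|Q\|_F\le4d^2/\sigma_\star,\qquad\|Q_i\|\le4d\,x_i/\sigma_\star\quad\text{for }i\notin S_\star.$$
*Furthermore, $X_\star=\mathsf T_r(X)+B+Q$, where $\|B\|_F\le d$ and $\|W^{lr}(B)\|_F\le2\tau d/\sigma_\star$.*

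For the remaining two lemmas, assume setting (a) or (b), and let $\tau>0$ satisfy
$$\nu/c\le\tau\le13c\alpha R.\tag{A.5}$$
If $X$ is feasible and $(X,\tau)$ is admissible, then $\|X^+\|_W\le\|X\|_W\le\sqrt3\tau$. Hence (A.4) gives
$$\|X-X_\star\|_F\le15\tau/\alpha,\qquad\|X^+-X_\star\|_F\le15\tau/\alpha.\tag{A.6}$$
Note that $15\tau/\alpha\le R/2$ for small $c$. Our potential is
$$\Phi_\tau(X)=\frac{F_\tau(X)-F_\tau(X_\star)}{\tau^2}.$$

**Lemma A.4.** *If $d\le15\tau/\alpha$, then $|\Phi_\tau(X)-G_\tau(X)/\tau^2|\le1/24$.*

Lowering $\tau$ may raise the potential. The key lemma shows that the next least squares step compensates for this, up to an error that is summable over all scales. Define
$$\phi(u)=\min\{u,\ c,\ c/u^2\},\qquad b(\tau)=\frac\tau{\alpha R}+\frac\nu\tau+\frac1s\sum_{i\in S_\star}\phi\Big(\frac{\theta\sqrt s\,a_i}\tau\Big).$$

**Lemma A.5.** *Let $X$ be feasible, let $(X,\tau)$ be admissible, and let $\tau\le\tau'\le\exp(c\alpha^2)\tau$. Then*
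$$\Phi_\tau(X^+)\le\Phi_{\tau'}(X)+C_1\int_\tau^{\tau'}b(u)\,\frac{\mathrm du}u,$$
*where $C_1$ is an absolute constant independent of $c$.*

**Proof of Theorem 2.3.** If some $\tau_k$ vanishes, then $\nu=0$ and $X^{(k)}-X_\star\in\ker\mathcal A\cap\mathcal M_{2r,2s}=\{0\}$. It therefore suffices to consider indices with $\tau_k>0$.

*Initialization.* By (A.1),
$$\|X^{(1)}-Z^{(0)}\|_F\le\|\mathcal P(X_\star-Z^{(0)})\|_F+\nu\le4\beta\hat d+\nu.$$
Using (A.1) again, together with (2.4), we get
$$\tau_1\le\max\{\underline\tau,\ 2\sqrt2(4\beta\hat d+\nu)\}\le12\beta\hat d+\underline\tau\le13c\alpha R.$$
The sequence $(\tau_k)$ is non-increasing and bounded below by $\underline\tau$, so every $\tau_k$ satisfies (A.5). Since $\int_0^\infty\phi(u)\,\mathrm du/u=c(3/2+\log(1/c))$, we also have, for small $c$,
$$E_k:=C_1\int_{\tau_k}^{\tau_1}b(u)\frac{\mathrm du}u\le C_1c\,\big(16+\log(1/c)\big)\le\frac1{24}.$$

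*Induction.* We claim that for every $k\ge1$,
$$(X^{(k)},\tau_k)\text{ is admissible}\qquad\text{and}\qquad\Phi_{\tau_k}(X^{(k+1)})\le\tfrac16+E_k.\tag{A.7}$$

Suppose first that $\tau_k\ge2t(X^{(k)})$, which includes the case $k=1$. Then $G_{\tau_k}(X^{(k)})\le\tau_k^2/8$, so the pair is admissible. Lemma A.1, (A.6) and Lemma A.4 give
$$\Phi_{\tau_k}(X^{(k+1)})\le\Phi_{\tau_k}(X^{(k)})\le\tfrac18+\tfrac1{24}=\tfrac16.$$

Otherwise $k\ge2$, and (2.1) forces $q\tau_{k-1}\le\tau_k\le\tau_{k-1}$. The induction hypothesis, the second bound in (A.6) and Lemma A.4 yield
$$G_{\tau_k}(X^{(k)})\le G_{\tau_{k-1}}(X^{(k)})\le\Big(\frac16+\frac1{24}+\frac1{24}\Big)\tau_{k-1}^2\le\frac{\tau_k^2}{4q^2}\le\frac{\tau_k^2}2.$$
Thus the pair is admissible. Lemma A.5 with $\tau=\tau_k$ and $\tau'=\tau_{k-1}$ then gives the second part of (A.7).

The bound (2.5) now follows from (A.6) and $\tau_k\le\max\{q^{k-1}\tau_1,\underline\tau\}\le12\beta q^{k-1}\hat d+\underline\tau$.

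*Quadratic rate.* Let $\xi=0$, $\underline\tau=0$ and $(X,\tau)=(X^{(k)},\tau_k)$. Then $\tau\le2t(X)\le2\sqrt2\,d$. The error $\Xi^+=X^+-X_\star$ lies in $\ker\mathcal A$, so $\langle W(X^+),\Xi^+\rangle=0$. By (A.4),
$$\alpha^2d_{k+1}^2\le64\|\Xi^+\|_W^2=-64\langle W(X_\star),\Xi^+\rangle\le64\|W(X_\star)\|_F\,d_{k+1}.$$
Lemma A.3 gives $\|W^{lr}(X_\star)\|_F\le(2\tau^2+2\tau d+4d^2)/\sigma_\star$.

For the row part, let $i\in S_\star$. If $x_i\ge a_i/2$, then $w_ia_i\le\delta\eta a_i/x_i^2\le4\tau^2/(s\rho_\star)$. Otherwise $\|\Xi_i\|\ge a_i/2$, and $w_ia_i\le a_i\le4\|\Xi_i\|^2/\rho_\star$. Hence $\sum_iw_ia_i\le4(\tau^2+d^2)/\rho_\star$. Altogether $\|W(X_\star)\|_F\lesssim d^2/\min\{\sigma_\star,\rho_\star\}$, which proves (2.6). ∎

**Proof of Corollary 2.4.** Take $\bar s=\lceil(3+200/c^2)s\rceil$. By [1, Theorem 2.3], there are absolute constants $c_2,C_2>0$ such that, if $m\ge C_2r(\bar s+n_2)$, the following holds. On the matrices supported on a fixed set of at most $\bar s$ rows, $\mathcal A$ has the rank-$5r$ RIP with constant $1/7$, with probability at least $1-C_2\exp(-c_2m)$. A union bound over the supports gives the $(5r,\bar s)$-RIP.

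With probability at least $1-2\exp(-m/8)$, all singular values of $\sqrt m\,\mathcal A$ lie within $\frac32\sqrt m$ of $\sqrt{n_1n_2}$ [18, Theorem 9.26]. The singular values of $\mathcal A$ then lie in $[1/(4\omega),7/(4\omega)]$. By (2.3), $\omega/2\le\alpha\le\beta\le5\omega$, so $K\le10$. Also $\nu\le4\omega\bar\xi$. For small $c'$, all assumptions of Theorem 2.3(b) are therefore satisfied. ∎

### A.2 Proof of Theorem 2.5

*The map $\Gamma$ halves the error.* Let $Z\in\mathcal M_{r,s}$ and $z=\|Z-X_\star\|_F$. With $Y,S$ as in the definition of $\Gamma$, put $E=Y-X_\star=(\mathrm{Id}-\mathcal A^*\mathcal A)(Z-X_\star)$.

If $M$ has rank at most $2r$ and is supported on $S\cup S_\star$, then $M$ and $Z-X_\star$ span a subspace of $\mathcal M_{4r,3s}$. The RIP and polarization give
$$|\langle E,M\rangle|\le\delta_{\mathcal A}z\|M\|_F.\tag{A.8}$$
The choice $M=\mathbb P_{S\cup S_\star}EV_0V_0^*$ shows that $\|\mathbb P_{S\cup S_\star}EV_0\|_F\le\delta_{\mathcal A}z$. By the definition of $S$,
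$$\|\mathbb P_{S_\star\setminus S}YV_0\|_F\le\|\mathbb P_{S\setminus S_\star}YV_0\|_F=\|\mathbb P_{S\setminus S_\star}EV_0\|_F.$$
The rows of $X_\star$ lie in the span of $V_\star$. Therefore
$$\gamma\|\mathbb P_{S^c}X_\star\|_F\le\|\mathbb P_{S_\star\setminus S}X_\star V_0\|_F\le\|\mathbb P_{S\setminus S_\star}EV_0\|_F+\|\mathbb P_{S_\star\setminus S}EV_0\|_F\le\sqrt2\,\delta_{\mathcal A}z.$$

Next let $M=\Gamma(Z)-\mathbb P_SX_\star$. The optimality of $\mathsf T_r$ gives $\|M-\mathbb P_SE\|_F\le\|\mathbb P_SE\|_F$, that is, $\|M\|_F^2\le2\langle E,M\rangle$. By (A.8), $\|M\|_F\le2\delta_{\mathcal A}z$. Combining the rows inside and outside $S$, we obtain $\|\Gamma(Z)-X_\star\|_F\le\sqrt6\,\delta_{\mathcal A}z/\gamma\le z/2$.

*The least squares step.* Now let $Z=Z^{(k)}$, $\tau=\tau_k$ and $W=W_{Z,\tau}$. By (A.1) and the first part, $z\le2^{2-J}d_k$. If $g_k=0$, then $Z=X_\star$ and we are done. Otherwise $(Z,\tau)$ is admissible, $\|Z\|_W\le\sqrt2\tau$, and $\tau\le g_k\le\beta z$.

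For any $M$, the matrix $M+\mathcal P(X_\star-M)$ is feasible. Thus (A.4) gives
$$\alpha d_{k+1}\le8\|X^{(k+1)}\|_W\le8\|M\|_W+8\sqrt2\,\|\mathcal P(X_\star-M)\|_F.\tag{A.9}$$
Taking $M=Z$ shows that $d_{k+1}\lesssim Kz$.

Put $\varrho=\min\{\sigma_\star,\rho_\star\}$, and suppose that $z\le\varrho/2$. Then $Z$ has row support $S_\star$, its non-zero rows have norm at least $\varrho/2$, and $\tau\le g_k^2/\|Z\|_F\le2\beta^2z^2/\varrho$. Lemma A.3, applied to $Z$, gives $X_\star=Z+B+Q$, where $Q$ and hence $B$ are supported on $S_\star$. Since $w_i\le2\tau/\varrho$ on $S_\star$, we obtain
$$\|B\|_W^2\le4\tau z^2/\varrho\le8\beta^2z^4/\varrho^2,\qquad\|\mathcal PQ\|_F\le4\beta z^2/\varrho.$$
Taking $M=Z+B$ in (A.9) yields $d_{k+1}\lesssim Kz^2/\varrho$.

In all cases, $d_{k+1}\le C_3Kz\min\{1,z/\varrho\}$ with an absolute constant $C_3\ge1$. The claimed inequality follows when $2^J\ge8C_3K$.

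For the last assertion, note that
$$\sigma_\star\|V_\star^*(I-V_0V_0^*)\|\le\|X_\star(I-V_0V_0^*)\|\le\|X_\star-\mathsf T_r(X^{(0)})\|\le2\sigma_\star/3.$$
Hence $\gamma\ge\sqrt5/3>5/7$. ∎

### A.3 Proof of Proposition 2.6

Let $S=\{1,\dots,8\}$. Choose a unit vector $u\in\mathbb R^{33}$ with support $S$ whose non-zero entries do not all have the same modulus. The vector $(1/u_i)_{i\in S}$ is then not parallel to $u$. We can thus complete $u$ to an orthonormal basis $u,z_1,\dots,z_7$ of $\mathbb R^S$ such that
$$\Lambda:=\sum_{i\in S}(z_1)_i/u_i\ne0.$$
Let $v$ be the unit vector that vanishes on $S$ and equals $1/5$ elsewhere. Let $\mathbf e_j$ be the standard basis of $\mathbb R^7$. For small $t,\kappa>0$, define
$$X_\star=u\mathbf e_1^*,\qquad N=\sum_{j=1}^7z_j\mathbf e_j^*,\qquad Y=(u+tv)\mathbf e_1^*+\kappa(z_2\mathbf e_2^*-z_3\mathbf e_3^*).$$
Let $\mathcal A$ have orthonormal rows and kernel spanned by $N$ and $Y/\|Y\|_F^2-X_\star$. Both matrices are orthogonal to $Y$, so $X^{(1)}=Y/\|Y\|_F^2$. We let $\kappa\to0$ first and then $t\to0$.

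*The RIP.* As $\kappa\to0$, the kernel tends to the span of $N$ and $(v-tu)\mathbf e_1^*$. As $t\to0$, this tends to the span of $N$ and $v\mathbf e_1^*$. Every non-zero element of the last plane has rank $7$ or at least $25$ non-zero rows, so the plane meets $\mathcal M_{5,24}$ only in zero. By compactness, $\mathcal A$ has the $(5,24)$-RIP with a fixed constant $\bar\delta<1$, provided that $t$ is small and $\kappa$ is small depending on $t$.

*The second iterate.* We have $\varepsilon_1=\kappa/\|Y\|_F^2$ and $\delta_1=t/(5\|Y\|_F^2)$. As $\kappa\to0$, the matrices $L_1$ and $L_2$ tend to the projections onto $(u+tv)^\perp$ and $\mathbf e_1^\perp$. The row weights equal $1$ outside $S$ and tend to $t^2/(25u_i^2)$ on $S$. The limiting weight operator is positive definite, so $X^{(2)}$ converges to
$$\bar X^{(2)}=X_\star+a(v-tu)\mathbf e_1^*+bN,$$
where $(a,b)$ minimizes
$$a^2+6b^2+\frac{t^2}{25}\Big(8(1-at)^2+2(1-at)b\Lambda+b^2\sum_{i\in S}\frac{\|N_i\|^2}{u_i^2}\Big).$$
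As $t\to0$, the normal equations give $a=\frac8{25}t^3(1+o(1))$ and $b=-\frac\Lambda{150}t^2(1+o(1))$. Thus $\bar X^{(2)}\to X_\star$. For small $t$, the columns of $\bar X^{(2)}$ are orthogonal and non-zero, and $0<\rho_9(\bar X^{(2)})=a/5<t/(5(1+t^2))$. Hence $\delta_2=\rho_9(X^{(2)})$ for small $\kappa$.

*The third iterate.* As $\kappa\to0$, we have $\varepsilon_2\le\varepsilon_1\to0$, while $\sigma_7(X^{(2)})$ has a positive limit. The factor $L_2$ at $X^{(2)}$ therefore tends to zero. The row weights have positive limits, which are proportional to $\|\bar X_i^{(2)}\|^{-2}$ on $S$. So $X^{(3)}$ converges to some $\bar X^{(3)}$, whose optimality in the direction $N$ reads
$$\sum_{i\in S}\frac{\langle\bar X^{(3)}_i,N_i\rangle}{\|\bar X^{(2)}_i\|^2}=0.$$
If $\bar X^{(3)}\to X_\star$ along a sequence $t\to0$, the left-hand side would tend to $\Lambda\ne0$. Hence $\liminf_{t\to0}\|\bar X^{(3)}-X_\star\|>0$. Choosing first $t$ and then $\kappa$ small proves the claim. ∎

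## Appendix B. Technical Addendum

### B.1 Proof of Lemma A.1

The function $z\mapsto\psi_\tau(\sqrt z)$ is concave, since its derivative $w_\tau(\sqrt z)/2$ is non-increasing. Thus $\psi_\tau(\|Z_i\|)\le\psi_\tau(x_i)+\frac12w_i(\|Z_i\|^2-x_i^2)$, which settles the row part.

For the low-rank part, put $\kappa_i=\max\{1,\sigma_i/\varepsilon\}$ and $Y=L_1^{1/2}ZL_2^{1/2}$. The $i$-th singular values of $L_1^{-1/2}$ and $L_2^{-1/2}$ both equal $\sqrt{\kappa_i}$. Horn's product inequality therefore gives
$$\prod_{i\le j}\sigma_i(Z)\le\prod_{i\le j}\kappa_i\sigma_i(Y)\qquad\text{for all }j\le n.$$
These inequalities imply $\sum_if(\sigma_i(Z))\le\sum_if(\kappa_i\sigma_i(Y))$ for every continuous $f$ such that $f\circ\exp$ is increasing and convex [5, Section 3.3].

The derivative of $f_\tau\circ\exp$ at $u$ is $\min\{\exp(2u),\varepsilon^2\}$. Hence this function is increasing, convex and $\varepsilon^2$-Lipschitz. Using also $f_\tau(x)\le x^2/2$, we get
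$$\sum_if_\tau(\sigma_i(Z))\le\sum_i\big(f_\tau(\sigma_i(Y))+\varepsilon^2\log\kappa_i\big)\le\frac12\langle Z,W^{lr}(Z)\rangle+\varepsilon^2\sum_i\log\kappa_i.$$
Equality holds at $Z=X$, because $f_\tau(x)=\varepsilon^2/2+\varepsilon^2\log(x/\varepsilon)$ for $x>\varepsilon$. Subtracting this equality proves the claim. ∎

### B.2 Proof of Lemma A.2

We adapt the block decomposition of [2]. Let
$$I_0=\{i\notin S_\star:x_i\le\delta\},\qquad I_1=\{i\notin S_\star:\delta<x_i\le\eta\}.$$
By (A.2), at most $3s$ indices lie outside $I_0\cup I_1$, and
$$\sum_{i\in I_1}\frac1{w_i}=\frac1{\delta^2}\sum_{i\in I_1}x_i\psi_\tau'(x_i)\le\frac{2s}{\theta^2}.$$

Let $\operatorname{rank}Y\le5r$. If $\theta=1$, then $I_1$ is empty and the following blocks are all zero. Otherwise, sort the rows of $\mathbb P_{I_1}Y$ by decreasing norm and split them into blocks $B^0,B^1,\dots$ of $\bar s-3s$ rows each, the last possibly shorter. Each row norm in a block is at most the average in the preceding block. With the Cauchy–Schwarz inequality, this gives
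$$\sum_{j\ge1}\|B^j\|_F\le\frac{\sum_{i\in I_1}\|Y_i\|}{\sqrt{\bar s-3s}}\le\frac1\theta\sqrt{\frac{2s}{\bar s-3s}}\,|Y|\le\frac{|Y|}\beta.$$
Also $\|\mathbb P_{I_0}Y\|_F\le|Y|$. All blocks, as well as $M=Y-\mathbb P_{I_0}Y-\sum_{j\ge1}B^j$, belong to $\mathcal M_{5r,\bar s}$. Hence both $\|\mathcal P(Y-M)\|_F$ and $\alpha\|Y-M\|_F$ are at most $2|Y|$. Applying Definition 2.2 to $M$ yields
$$\alpha\|Y\|_F-4|Y|\le\|\mathcal PY\|_F\le\beta\|Y\|_F+2|Y|.\tag{B.1}$$
This proves (A.3).

The bound $\|Z_\perp\|_F^2+|Z|^2\le\|Z\|_W^2$ follows from the eigenvalues of $W^{lr}$. By (A.2), the matrix $Y=Z-Z_\perp-Y_0$ has rank at most $5r$. Since $|Y_0|=0$, it satisfies $|Y|\le|Z|+\|Z_\perp\|_F$. The lower bound in (B.1) gives
$$\alpha\|Z-Y_0\|_F\le\|Z_\perp\|_F+\|\mathcal PY\|_F+4|Y|\le\|\mathcal P(Z-Y_0)\|_F+6\|Z_\perp\|_F+4|Z|,$$
which implies (A.4). ∎

### B.3 Proof of Lemma A.3

The matrices $(I-UU^*)X_\star$ and $X_\star(I-VV^*)$ have Frobenius norm at most $\|X_\star-\mathsf T_r(X)\|_F\le2d$. Inserting $X_\star=X_\star X_\star^\dagger X_\star$ into the definition of $Q$ gives the first bound.

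For $i\notin S_\star$, we have $Q_i=-U_iU^*X_\star(I-VV^*)$ and $\|U_i\|\le x_i/\sigma_r(X)\le2x_i/\sigma_\star$. This gives the second bound.

Finally, $B$ is the projection of $-\Xi$ onto the span of the $u_iv_j^*$ with $\min\{i,j\}\le r$. On this span, the eigenvalues of $W^{lr}$ are at most $\varepsilon/\sigma_r(X)\le2\tau/\sigma_\star$. ∎

### B.4 Proof of Lemma A.4

We have $d\lesssim cR$ and
$$\tau^2\Phi_\tau(X)-G_\tau(X)=\sum_{i\le r}\big[f_\tau(\sigma_i(X))-f_\tau(\sigma_i(X_\star))\big]+\sum_{i\le s}\big[\psi_\tau(\rho_i(X))-\psi_\tau(\rho_i(X_\star))\big].$$
In each sum, the two vectors of arguments differ by at most $d$ in Euclidean norm. In the first sum, all arguments are at least $\sigma_\star/2$, where $f_\tau'\le2\tau^2/(r\sigma_\star)$. Its modulus is thus at most $2\tau^2d/\sigma_\star\lesssim c\tau^2$.

In setting (a), the same argument bounds the second sum by $2\tau^2d/\rho_\star\lesssim c\tau^2$. In setting (b), we use $\psi_\tau'\le\delta$ to bound it by $\delta\sqrt s\,d=\theta\tau d\le15c\tau^2$. The claim follows for small $c$. ∎

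### B.5 Proof of Lemma A.5

Put $\ell=\log(\tau'/\tau)\le c\alpha^2$ and $\lambda=\tau/(\alpha R)\le13c$. By (A.6), $\alpha d\lesssim\tau$ and $Kd/\sigma_\star\le d/R\lesssim\lambda$. In particular, $\sigma_r(X)\ge\sigma_\star/2>\tau'$. Define
$$p_\tau=\sum_{i>r}\sigma_if_\tau'(\sigma_i)+\sum_i\psi_\tau'(x_i)(x_i-a_i)_+,\qquad h=\sum_{i\in S_\star}\psi_\tau'(x_i)(a_i-x_i)_+.$$
Since $\sigma_r(X)>\varepsilon$ and $a_i=0$ outside $S_\star$, we have $\|X_\perp\|_F^2+|X|^2\le p_\tau$. Thus (A.4) gives
$$\alpha^2d^2\lesssim p_\tau+\nu^2\le p_\tau+\tau^2b(\tau).\tag{B.2}$$

*Step 1: The cost of lowering the smoothing.* The scaling $F_u(X)=u^2F_1(X/u)$ implies
$$-u\,\partial_u\Phi_u(X)=\frac{N_u(X)-N_u(X_\star)}{u^2}.$$
Let $u\in[\tau,\tau']$. Since $u\le\sigma_\star$, each non-zero singular value of $X_\star$ contributes the maximal amount $u^2/r$ to $N_u(X_\star)$. For the rows, the monotonicity of $w_u$ gives
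$$x\psi_u'(x)-a\psi_u'(a)\le w_u(x)(x^2-a^2)\le2\psi_u'(x)(x-a)\qquad\text{for }x\ge a.$$
For $x<a$, the left-hand side is non-positive. Hence $N_u(X)-N_u(X_\star)\le2p_u$.

The formulas for $f_u'$ and $\psi_u'$ show that $p_u/u^2$ is non-increasing in $u$. Integration therefore yields
$$\Phi_\tau(X)\le\Phi_{\tau'}(X)+2\ell p_\tau/\tau^2.\tag{B.3}$$

*Step 2: A feasible direction.* With $Q$ from Lemma A.3, let
$$D=(\mathrm{Id}-\mathcal P)(\Xi+Q)\in\ker\mathcal A.$$
Then $\|D\|_F\le3d$. By (A.3), Lemma A.3 and $|X|\le\sqrt2\tau$,
$$\|\mathcal P(\Xi+Q)\|_F\le\nu+4\alpha d\cdot\frac{Kd}{\sigma_\star}+\frac{8d}{\sigma_\star}|X|\lesssim\nu+\lambda\tau.$$
Since $\|W(X)\|_F\le\sqrt2\|X\|_W\lesssim\tau$, it follows that
$$\langle W(X),D\rangle\ge\langle W(X),\Xi+Q\rangle-O(\tau^2b(\tau)).$$

We estimate the low-rank part of this inner product first. We have $W^{lr}(X)=\sum_if_\tau'(\sigma_i)u_iv_i^*$. For $i>r$, the definition of $Q$ gives $u_i^*(\Xi+Q)v_i=\sigma_i$. For $i\le r$, we have $u_i^*Qv_i=0$, $|u_i^*\Xi v_i|\le d$ and $f_\tau'(\sigma_i)\le2\tau^2/(r\sigma_\star)$. Therefore
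$$\langle W^{lr}(X),\Xi+Q\rangle\ge\sum_{i>r}\sigma_if_\tau'(\sigma_i)-O(\lambda\tau^2).$$

For the row part, the Cauchy–Schwarz inequality gives $w_i\langle X_i,\Xi_i\rangle\ge\psi_\tau'(x_i)(x_i-a_i)$. To bound the terms containing $Q$, note that $\psi_\tau'(x_i)\le\alpha\tau/\sqrt s$ for $i\in S_\star$. In setting (a), this follows from $\psi_\tau'(x_i)\le2\tau^2/(s\rho_\star)$ and (A.5). In setting (b), it follows from $\psi_\tau'\le\delta$. Lemma A.3 now gives
$$\sum_i\psi_\tau'(x_i)\|Q_i\|\le\alpha\tau\|Q\|_F+\frac{4d}{\sigma_\star}|X|^2\lesssim\lambda\tau^2.$$
Altogether,
$$\langle W(X),D\rangle\ge p_\tau-h-O(\tau^2b(\tau)).\tag{B.4}$$

*Step 3: Rows that are too short.* In setting (a), we have $h\le2\tau^2d/\rho_\star\lesssim\lambda\tau^2$. In setting (b), fix $i\in S_\star$ and put
$$u=\frac{a_i}\eta,\qquad v=\frac{(a_i-x_i)_+}\eta,\qquad z=\frac{\psi_\tau'(x_i)}\delta\,v.$$
We claim that $z\le v^2/c+\phi(u)$. We always have $z\le v\le u$ and $v\le v^2/c+c$, which proves the claim for $u\le1$. For $u>1$, there are two cases.

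- If $x_i\ge a_i/2$, then $\psi_\tau'(x_i)\le2\delta/u$, so $z\le2v/u\le v^2/c+c/u^2$.
- If $x_i<a_i/2$, then $v>1/2$, so $z\le2v^2\le v^2/c$.

Multiply the claim by $\delta\eta=\tau^2/s$ and sum over $S_\star$. Since $\delta/\eta=\theta^2\le c^2\alpha^2$, we obtain $h\le c\alpha^2d^2+\tau^2b(\tau)$. By (B.2), both settings therefore satisfy
$$h\lesssim c\,p_\tau+\tau^2b(\tau).\tag{B.5}$$

*Step 4: The gain of the least squares step.* By (B.2),
$$\ell\|D\|_W^2\le18c\alpha^2d^2\lesssim c\,p_\tau+\tau^2b(\tau).$$
The matrix $X-4\ell D$ is feasible. Lemma A.1, the minimality of $X^+$, (B.4) and (B.5) thus give
$$\begin{aligned}
F_\tau(X)-F_\tau(X^+)&\ge\tfrac12\big(\|X\|_W^2-\|X-4\ell D\|_W^2\big)\\
&=4\ell\langle W(X),D\rangle-8\ell^2\|D\|_W^2\\
&\ge(4-O(c))\,\ell p_\tau-O(\ell\tau^2b(\tau)).
\end{aligned}$$
For small $c$, the first term is at least $2\ell p_\tau$. Dividing by $\tau^2$ and using (B.3), we get
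$$\Phi_\tau(X^+)\le\Phi_{\tau'}(X)+O(\ell\,b(\tau)).$$
Finally, $\tau'\le2\tau$ and $b(u)\ge b(\tau)/2$ on $[\tau,2\tau]$. Hence $\ell\,b(\tau)\le2\int_\tau^{\tau'}b(u)\,\mathrm du/u$, which completes the proof. ∎
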